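\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Xk}[1]{X^{(#1)}}
\newcommand{\Tk}[1]{T^{(#1)}}
\newcommand{\Vk}[1]{V^{(#1)}}
\newcommand{\fk}[1]{f^{(#1)}}
\newcommand{\gpm}{\textsf{GPM-PGO}}
\newcommand{\gpmo}{\textsf{GPM-PGO}$^*$}
\newcommand{\agpm}{\textsf{AGPM-PGO}}
\newcommand{\agpmo}{\textsf{AGPM-PGO}$^*$}

\title{A Short Convergence Proof of Generalized Proximal Methods\\ for Pose Graph Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

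\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof that the four generalized proximal methods of Fan and Murphey for pose graph optimization (PGO) converge to first-order critical points. The proof evaluates the upper bound that these methods minimize at one auxiliary point, reached by moving uphill along a tangent line of the feasible set. The resulting inequality bounds the Riemannian gradient directly by function values, and it is the same with or without momentum and with or without exact recovery of the translations. Every part of the two original convergence theorems is recovered. In addition, the gradients are shown to be square summable without the original assumption that the upper bound is strict.
\end{abstract}

\section{Introduction}
Pose graph optimization (PGO) is the problem of fitting poses, one for each vertex of a graph, to noisy relative measurements on its edges. It is central to simultaneous localization and mapping \cite{cadena} and to the localization of camera networks \cite{tron}. In its usual formulation \cite{rosen}, a convex quadratic function is minimized over a non-convex product of special Euclidean groups.

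Fan and Murphey \cite{fm} introduced four methods that repeatedly minimize a separable quadratic upper bound of this function. The basic one is \gpm. Its variant \gpmo{} recomputes the translations optimally after each step, and \agpm{} and \agpmo{} add momentum \cite{nesterov} and adaptive restart \cite{restart}. Their main result \cite[Theorems 3 and 4]{fm} is that all four converge to first-order critical points, in the sense that the Riemannian gradient tends to zero.

The proof in \cite[Appendix B]{fm} takes the standard route for non-convex proximal methods \cite{abs,lilin}. It first shows that the steps tend to zero, which needs a strict upper bound. It then bounds the gradient by the step length, using the optimality condition, the tangent projection and a Lipschitz estimate. This is done for \gpm, again for \gpmo{} on a reduced problem built from two Schur complements, and a third time for \agpm; the gradient argument for \agpmo{} is omitted as similar. The methods were extended to multi-robot problems in \cite{fm2,fm3}, where the analysis also relies on strictness or on a proximal term that provides it. General results on majorization minimization over manifolds are given in \cite{peng,li}, for methods without momentum.

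The closest earlier argument is due to Mairal \cite[Proposition 2.5]{mairal}. For convex feasible sets, he bounds the gradient of the gap between the upper bound and the objective by evaluating this nonnegative gap at a displaced point. A related gap argument on manifolds appears in \cite{li}. Mairal's argument adapts readily to \gpm. However, it speaks about the minimizer of the upper bound, which the starred methods discard, and about a descent sequence, which the accelerated methods need not produce.

In this paper, we modify that device so that it handles all four methods at once. We displace the minimizer of the upper bound along the Riemannian gradient at the point that the method \emph{actually returns}, and compare the upper bound with the supporting hyperplane of the objective at that point. One chain of three inequalities then replaces all the gradient estimates of \cite{fm}. No reduced problem or formula for the tangent projection is needed, and the gradient statements no longer depend on the step-length statements or on strictness. Two further ingredients are borrowed. We treat momentum as a summable error, as Hien, Leplat and Gillis \cite{hien} do for convex feasible sets, and we handle the averaged objective value by the usual induction \cite{zhang,lilin,fm}. No result of these papers is assumed.

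The remaining sections proceed as follows. Section~\ref{sec:notation} fixes notation. Section~\ref{sec:general} proves the key inequality. Sections~\ref{sec:problem} and~\ref{sec:operator} describe PGO and the step that the four methods share. Sections~\ref{sec:gpm} and~\ref{sec:agpm} state the convergence theorems, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:methods} matches our description of the methods with the pseudocode of \cite{fm}, and Appendix~\ref{app:proofs} proves the theorems.

\section{Notation}\label{sec:notation}
Matrices carry the inner product $\langle X,Y\rangle\triangleq\trace(XY^\top)$ and its norm $\|\cdot\|$, and $\|\cdot\|_2$ is the induced norm of linear maps. For a symmetric matrix $H$, we write $\|X\|_H^2\triangleq\trace(XHX^\top)$, and $\lambda_{\min}(H)$ and $\lambda_{\max}(H)$ are its extreme eigenvalues. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. If $\XX$ is a smooth submanifold of a matrix space, $\TT_X$ is its tangent space at $X$. The Riemannian gradient $\grad F(X)$ is the orthogonal projection of the Euclidean gradient $\nabla F(X)$ onto $\TT_X$.

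\section{An Inequality for Generalized Proximal Methods}\label{sec:general}
Let $F$ be a differentiable convex function on a matrix space, and let $\XX$ be a smooth submanifold of that space. Suppose that $0\preceq\Gamma\preceq L\cdot\I$ with $L>0$, and that
\begin{equation}\label{eq:G}
G(X|Y)\triangleq F(Y)+\langle\nabla F(Y),X-Y\rangle+\tfrac12\|X-Y\|_\Gamma^2
\end{equation}
satisfies $G(X|Y)\geq F(X)$ for all matrices $X$ and $Y$, feasible or not. Let $Z$ minimize $G(\cdot|Y)$ over $\XX$, and let $X^+\in\XX$ be any point such that
\begin{equation}\label{eq:compatible}
\TT_{X^+}=\TT_Z\qquad\text{and}\qquad\langle\nabla F(X^+),Z-X^+\rangle=0.
\end{equation}
For example, $X^+=Z$ qualifies.

Put $g\triangleq\grad F(X^+)$, so that $\langle\nabla F(X^+),g\rangle=\|g\|^2$. At the point $Z+g/L$, which need not lie in $\XX$, we have
\begin{equation}\label{eq:chain}
F(X^+)+\frac{\|g\|^2}{L}\;\leq\;F\Big(Z+\frac gL\Big)\;\leq\;G\Big(Z+\frac gL\,\Big|\,Y\Big)\;\leq\;G(Z|Y)+\frac{\|g\|^2}{2L}.
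\end{equation}
The first inequality is convexity, since by \eqref{eq:compatible} its left side equals $F(X^+)+\langle\nabla F(X^+),Z+g/L-X^+\rangle$. The second is $F\leq G$. The third is the expansion of the quadratic $G(\cdot|Y)$ about $Z$, whose linear term vanishes because $Z$ is a minimizer on $\XX$ and $g\in\TT_Z$. Comparing the two ends of \eqref{eq:chain} gives
\begin{equation}\label{eq:key}
F(X^+)+\frac1{2L}\|\grad F(X^+)\|^2\;\leq\;\min_{W\in\XX}G(W|Y).
\end{equation}
This is the only gradient estimate that we need.

\section{Problem Formulation}\label{sec:problem}
We use the formulation of \cite{rosen,fm}. A weakly connected directed graph has vertices $1,\dots,n$, with $n\geq2$, and edge set $\EE$. Each edge $(i,j)$ carries a measurement $(\widetilde R_{ij},\tilde t_{ij})\in SO(d)\times\R^d$ and weights $\kappa_{ij}\geq0$ and $\tau_{ij}>0$. Write
$X=[\,t\;\;R\,]=[\,t_1\cdots t_n\;\;R_1\cdots R_n\,]\in\R^{d\times(d+1)n}$.
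PGO minimizes
\begin{equation}\label{eq:F}
F(X)\triangleq\frac12\sum_{(i,j)\in\EE}\Big(\kappa_{ij}\|R_i\widetilde R_{ij}-R_j\|^2+\tau_{ij}\|R_i\tilde t_{ij}+t_i-t_j\|^2\Big)
\end{equation}
over $\XX\triangleq\R^{d\times n}\times SO(d)^n$. Define constant matrices $A$ and $B$ by concatenating over the edges:
\[
XA=\big[\,\sqrt{\kappa_{ij}}\,R_i\widetilde R_{ij}\quad\sqrt{\tau_{ij}}\,(R_i\tilde t_{ij}+t_i)\,\big]_{(i,j)\in\EE},\qquad
XB=\big[\,\sqrt{\kappa_{ij}}\,R_j\quad\sqrt{\tau_{ij}}\,t_j\,\big]_{(i,j)\in\EE}.
\]
Then $F(X)=\frac12\|X\|_M^2$ with $M\triangleq(A-B)(A-B)^\top$, so $F$ is convex and nonnegative on all of $\R^{d\times(d+1)n}$.

For fixed $R\in\R^{d\times dn}$, minimizing \eqref{eq:F} over $t$ is a linear least-squares problem whose right-hand side is linear in $R$. Its minimum-norm solution $t^*(R)$ is therefore linear in $R$, and
\[
P^*\big([\,t\;\;R\,]\big)\triangleq[\,t^*(R)\;\;R\,]
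\]
is a linear projection. By construction, $F(P^*(X))\leq F(X)$ and $\nabla_tF(P^*(X))=0$.

\section{The Generalized Proximal Step for PGO}\label{sec:operator}
The upper bound of Fan and Murphey is \eqref{eq:G} with
\[
\Gamma\triangleq2AA^\top+2BB^\top+\alpha\cdot\I,\qquad\alpha\geq0.
\]
(They write $\widetilde M$ and $\widetilde\Gamma$ for $M$ and $\Gamma$.) Since $F$ equals its second-order expansion about $Y$,
\begin{equation}\label{eq:gap}
G(X|Y)=F(X)+\tfrac12\|X-Y\|_{\Gamma-M}^2,\qquad\Gamma-M=(A+B)(A+B)^\top+\alpha\cdot\I.
\end{equation}
Thus $G(X|Y)\geq F(X)$ for all $X$ and $Y$, and $\Gamma\succ M$ whenever $\alpha>0$.

Let $P$ be the identity map for the unstarred methods, and let $P=P^*$ for the starred ones. A \emph{step from} $Y\in\R^{d\times(d+1)n}$ is a point
\begin{equation}\label{eq:step}
X^+=P(Z),\qquad Z\in\argmin_{X\in\XX}G(X|Y),
\end{equation}
with ties broken arbitrarily. Each method starts at a point $\Xk0=P(\Xk0)\in\XX$. Since $P$ is a linear projection, it fixes all iterates and all their linear combinations. Appendix~\ref{app:methods} checks that the closed-form updates of \cite{fm} compute exactly \eqref{eq:step}. We set
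\[
L\triangleq\lambda_{\max}(\Gamma)>0,\qquad\epsilon\triangleq\frac{\lambda_{\min}(\Gamma-M)}{2\|P\|_2^2}\geq0,
\]
so that $\epsilon>0$ if $\Gamma\succ M$.

\begin{theorem}\label{thm:step}
Every step $X^+$ from $Y$ satisfies
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\frac1{2L}\|\grad F(X^+)\|^2\leq F(W)-F(X^+)+\frac L2\|W-Y\|^2$ for all $W\in\XX$;
\item $\epsilon\|X^+-Y\|^2\leq F(Y)-F(X^+)$ if $Y=P(Y)\in\XX$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\section{Generalized Proximal Methods for PGO}\label{sec:gpm}
In \gpm{} and \gpmo, each $\Xk{k+1}$ is a step from $\Xk k$.

\begin{theorem}\label{thm:gpm}
For any $\alpha\geq0$, the iterates of \gpm{} and of \gpmo{} have the following properties:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $F(\Xk{k+1})\leq F(\Xk k)$ for all $k$;
\item $F(\Xk k)$ has a finite limit $F^\infty$;
\item if $\Gamma\succ M$, and in particular if $\alpha>0$, then $\|\Xk{k+1}-\Xk k\|\to0$;
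\item $\grad F(\Xk k)\to0$, and in fact
\[
\sum_{k\geq1}\|\grad F(\Xk k)\|^2\leq2L\big(F(\Xk0)-F^\infty\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gpm}.
\end{proof}

This contains all six parts of \cite[Theorem 3]{fm}. Its parts (c) and (e) are our (c). Its parts (d) and (f), which assume $\Gamma\succ M$ and $\alpha>0$ respectively, are special cases of our (d).

\section{Accelerated Generalized Proximal Methods for PGO}\label{sec:agpm}
The accelerated methods are restated in Algorithm~\ref{alg:agpm}. An outer iteration tries $N_0$ steps with momentum and tests the result against a running average $\fk k$ of objective values. If the test fails, it takes $N_0$ steps without momentum instead. The only property of the momentum coefficient that we use is $0\leq\beta\leq1$, which holds because $1\leq s\leq s'$.

\begin{algorithm}[ht]
\caption{The \agpm{} and \agpmo{} Methods of \cite{fm}}\label{alg:agpm}
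\begin{algorithmic}[1]
\State \textbf{Input}: $\Xk0=P(\Xk0)\in\XX$, an integer $N_0\geq1$, $\eta\in(0,1]$ and $\delta\geq0$.
\State $s\gets1$,\quad $\Tk0\gets\Xk0$,\quad $\fk0\gets F(\Xk0)$
\For{$k=0,1,2,\dots$}
  \State $\Vk{-1}\gets\Tk k$,\quad $\Vk0\gets\Xk k$
  \For{$i=0,\dots,N_0-1$}
    \State $s'\gets\frac12\big(1+\sqrt{4s^2+1}\big)$,\quad $\beta\gets(s-1)/s'$,\quad $s\gets s'$
    \State $\Vk{i+1}\gets$ a step from $\Vk i+\beta(\Vk i-\Vk{i-1})$
  \EndFor
  \If{$F(\Vk{N_0})\leq\fk k-\delta\|\Vk{N_0}-\Xk k\|^2$}\Comment{accept}
    \State $\Xk{k+1}\gets\Vk{N_0}$,\quad $\Tk{k+1}\gets\Vk{N_0-1}$
  \Else\Comment{restart}
    \State $\Xk{k+1}\gets$ the result of $N_0$ successive steps starting from $\Xk k$
    \State $\Tk{k+1}\gets\Xk{k+1}$,\quad $s\gets1$
  \EndIf
  \State $\fk{k+1}\gets(1-\eta)\fk k+\eta F(\Xk{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:agpm}
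For any $\alpha\geq0$, the iterates of \agpm{} and of \agpmo{} have the following properties:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $F(\Xk k)$ has a finite limit $F^\infty$;
\item if $\delta>0$ and $\Gamma\succ M$, and in particular if $\delta>0$ and $\alpha>0$, then $\|\Xk{k+1}-\Xk k\|\to0$;
\item if $\delta>0$ and $N_0=1$, then $\grad F(\Xk k)\to0$, and in fact
\[
\sum_{k\geq1}\|\grad F(\Xk k)\|^2\leq\frac{2L+L^2/\delta}{\eta}\big(F(\Xk0)-F^\infty\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:agpm}.
\end{proof}

This contains all five parts of \cite[Theorem 4]{fm}. Its parts (b) and (d) are our (b). Its parts (c) and (e), which assume $\Gamma\succ M$ or $\alpha>0$ in addition to $\delta>0$ and $N_0=1$, are special cases of our (c).

\section{Conclusions}\label{sec:conclusions}
We have derived the convergence of all four generalized proximal methods for PGO from the single gradient estimate \eqref{eq:key}. Exact recovery of the translations needs no separate analysis, because it preserves the tangent space and moves orthogonally to the new gradient. Momentum contributes one extra term, which the acceptance test makes summable. The proof also shows that the smallest gradient norm among the first $N$ iterates is $O(N^{-1/2})$, even when $\alpha=0$. As in \cite{fm}, the gradient statements for the accelerated methods require $\delta>0$ and $N_0=1$.

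\begin{thebibliography}{99}
\bibitem{cadena}
C.~Cadena, L.~Carlone, H.~Carrillo, Y.~Latif, D.~Scaramuzza, J.~Neira, I.~Reid, and J.~J. Leonard.
Past, present, and future of simultaneous localization and mapping: Toward the robust-perception age.
\emph{IEEE Transactions on Robotics}, 2016.

\bibitem{tron}
R.~Tron and R.~Vidal.
Distributed image-based 3-D localization of camera sensor networks.
In \emph{IEEE Conference on Decision and Control}, 2009.

\bibitem{rosen}
D.~Rosen, L.~Carlone, A.~Bandeira, and J.~Leonard.
SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group.
arXiv:1612.07386, 2016.

\bibitem{fm}
T.~Fan and T.~Murphey.
Generalized proximal methods for pose graph optimization.
arXiv:2012.02709, 2020.

\bibitem{nesterov}
Y.~Nesterov.
A method for unconstrained convex minimization problem with the rate of convergence $O(1/k^2)$.
\emph{Doklady AN USSR}, 269:543--547, 1983.

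\bibitem{restart}
B.~O'Donoghue and E.~Cand\`es.
Adaptive restart for accelerated gradient schemes.
\emph{Foundations of Computational Mathematics}, 15(3):715--732, 2015.

\bibitem{abs}
H.~Attouch, J.~Bolte, and B.~F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods.
\emph{Mathematical Programming}, 137:91--129, 2013.

\bibitem{lilin}
H.~Li and Z.~Lin.
Accelerated proximal gradient methods for nonconvex programming.
\emph{Advances in Neural Information Processing Systems}, 28:379--387, 2015.

\bibitem{fm2}
T.~Fan and T.~Murphey.
Majorization minimization methods for distributed pose graph optimization with convergence guarantees.
arXiv:2003.05353, 2020.

\bibitem{fm3}
T.~Fan and T.~Murphey.
Majorization minimization methods for distributed pose graph optimization.
arXiv:2108.00083, 2021.

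\bibitem{peng}
L.~Peng and R.~Vidal.
Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples.
arXiv:2305.14744, 2023.

\bibitem{li}
Y.~Li, L.~Balzano, D.~Needell, and H.~Lyu.
Convergence and complexity of block majorization-minimization for constrained block-Riemannian optimization.
arXiv:2312.10330, 2023.

\bibitem{mairal}
J.~Mairal.
Incremental majorization-minimization optimization with application to large-scale machine learning.
\emph{SIAM Journal on Optimization}, 25(2):829--855, 2015. arXiv:1402.4419.

\bibitem{hien}
L.~T.~K. Hien, V.~Leplat, and N.~Gillis.
Block majorization minimization with extrapolation and application to $\beta$-NMF.
arXiv:2401.06646, 2024.

\bibitem{zhang}
H.~Zhang and W.~W. Hager.
A nonmonotone line search technique and its application to unconstrained optimization.
\emph{SIAM Journal on Optimization}, 14(4):1043--1056, 2004.
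\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{The Methods in Closed Form}\label{app:methods}
This appendix repeats the derivation of the updates in \cite[Section 6]{fm}. Its only purpose is to confirm that the steps \eqref{eq:step} exist and are the ones computed there.

By the definitions of $A$ and $B$,
\[
\|X\|_\Gamma^2=\alpha\|X\|^2+2\sum_{(i,j)\in\EE}\Big(\kappa_{ij}\|R_i\|^2+\kappa_{ij}\|R_j\|^2+\tau_{ij}\|R_i\tilde t_{ij}+t_i\|^2+\tau_{ij}\|t_j\|^2\Big).
\]
Hence $\Gamma=\left[\begin{smallmatrix}\Gamma^\tau&\Gamma^{\nu\top}\\ \Gamma^\nu&\Gamma^\rho\end{smallmatrix}\right]$ is the matrix of \cite[Eq.~(14)]{fm}. No term couples two poses, so $\Gamma^\tau\succ0$ is diagonal and $S\triangleq\Gamma^\rho-\Gamma^\nu(\Gamma^\tau)^{-1}\Gamma^{\nu\top}$ is block diagonal with $d\times d$ blocks. Write $Y=[\,t^Y\;\;R^Y\,]$. For fixed $R$, the minimum of $G(X|Y)$ over $t$ is attained at
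\begin{equation}\label{eq:t}
t=t^Y-\big((R-R^Y)\Gamma^\nu+\nabla_tF(Y)\big)(\Gamma^\tau)^{-1}.
\end{equation}
Up to a constant, its value is $\frac12\|R\|_S^2-\langle R,\theta\rangle$, where
\begin{equation}\label{eq:theta}
\theta=[\,\theta_1\cdots\theta_n\,]\triangleq R^YS-\nabla_RF(Y)+\nabla_tF(Y)(\Gamma^\tau)^{-1}\Gamma^{\nu\top}.
\end{equation}
On $SO(d)^n$, $\|R\|_S^2=\trace(S)$ is constant. The minimizers $Z$ are therefore obtained by maximizing each $\langle R_i,\theta_i\rangle$ over the compact group $SO(d)$ and applying \eqref{eq:t}. This is the unstarred update \cite[Eqs.~(17)--(21)]{fm}.

The starred update \cite[Eqs.~(24) and (25)]{fm} omits the last term of \eqref{eq:theta} and uses $t^*(R)$ in place of \eqref{eq:t}. It is applied only at points $Y=P^*(Y)$, where the omitted term is zero, so it returns $P^*(Z)$.

We read \agpm{} as it is analyzed in \cite[Appendix B.4]{fm}, where a momentum step minimizes $G(\cdot|Y^{(k)})$. The listings in \cite[Appendix A]{fm} appear to contain misprints. Algorithm~5 has $Y^{(k)}\Phi$ and $X^{(k)}\Psi$ in place of $Y^{(k)}\Theta$ and $Y^{(k)}\Psi$. Algorithm~6 calls the starred subroutines, so that, taken literally on the inputs they admit, it is \agpmo, which is covered as well.

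\section{Proofs}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:step}}\label{app:step}
Let $X^+=P(Z)$ as in \eqref{eq:step}.

\paragraph{Proof of (a).}
Either $X^+=Z$, or $X^+$ differs from $Z$ only in its translations and $\nabla_tF(X^+)=0$. The tangent space of $\XX=\R^{d\times n}\times SO(d)^n$ does not depend on the translations, so \eqref{eq:compatible} holds in both cases. Now apply \eqref{eq:key}, noting that $G(W|Y)\leq F(W)+\frac L2\|W-Y\|^2$ by \eqref{eq:gap} and $\Gamma-M\preceq L\cdot\I$.

\paragraph{Proof of (b).}
We have $X^+-Y=P(Z-Y)$, $G(Z|Y)\leq G(Y|Y)=F(Y)$ and $F(X^+)\leq F(Z)$. Therefore, by \eqref{eq:gap},
\[
\epsilon\|X^+-Y\|^2\leq\tfrac12\|Z-Y\|_{\Gamma-M}^2=G(Z|Y)-F(Z)\leq F(Y)-F(X^+).
\]

\subsection{Proof of Theorem~\ref{thm:gpm}}\label{app:gpm}
By Theorem~\ref{thm:step} with $W=Y=\Xk k$,
\[
F(\Xk k)-F(\Xk{k+1})\geq\max\Big\{\epsilon\|\Xk{k+1}-\Xk k\|^2,\;\tfrac1{2L}\|\grad F(\Xk{k+1})\|^2\Big\}.
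\]
This gives (a), and (b) follows because $F\geq0$. Summing over $k$ gives (c) and (d).

\subsection{Proof of Theorem~\ref{thm:agpm}}\label{app:agpm}
Put $e_k\triangleq\fk k-F(\Xk{k+1})$. If iteration $k$ accepts, its test reads
\begin{equation}\label{eq:test}
\delta\|\Xk{k+1}-\Xk k\|^2\leq e_k.
\end{equation}

\paragraph{Proof of (a).}
The update of the average can be written as
\[
\fk{k+1}=\fk k-\eta e_k=F(\Xk{k+1})+(1-\eta)e_k.
\]
Suppose that $\fk k\geq F(\Xk k)$, as is true for $k=0$. Then $e_k\geq0$, by \eqref{eq:test} if iteration $k$ accepts and by Theorem~\ref{thm:step}(b) if it restarts. Hence $\fk{k+1}\geq F(\Xk{k+1})$. By induction, $\fk k$ is nonnegative and non-increasing, with some limit $F^\infty$, and
\begin{equation}\label{eq:sum}
F(\Xk k)-F(\Xk{k+1})\leq e_k,\qquad\sum_{k\geq0}e_k=\frac{F(\Xk0)-F^\infty}{\eta}.
\end{equation}
In particular, $e_k\to0$ and $F(\Xk{k+1})=\fk k-e_k\to F^\infty$.

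\paragraph{Proof of (b).}
If iteration $k$ accepts, $\|\Xk{k+1}-\Xk k\|\leq\sqrt{e_k/\delta}$ by \eqref{eq:test}. If it restarts, the squared lengths of its $N_0$ steps sum to at most $e_k/\epsilon$, by Theorem~\ref{thm:step}(b) and \eqref{eq:sum}, so $\|\Xk{k+1}-\Xk k\|\leq\sqrt{N_0e_k/\epsilon}$. Both bounds tend to zero.

\paragraph{Proof of (c).}
Since $N_0=1$, $\Xk{k+1}$ is a step from $Y=\Xk k+\beta(\Xk k-\Tk k)$ for some $\beta\in[0,1]$, with $\beta=0$ in a restart. If iteration $k-1$ accepted, then $\Tk k=\Xk{k-1}$; otherwise $\Tk k=\Xk k$. By \eqref{eq:test}, in both cases $\|\Xk k-Y\|^2\leq e_{k-1}/\delta$, where $e_{-1}\triangleq0$. Theorem~\ref{thm:step}(a) with $W=\Xk k$ and \eqref{eq:sum} now give
\[
\|\grad F(\Xk{k+1})\|^2\leq2L\,e_k+\frac{L^2}{\delta}\,e_{k-1}.
\]
Summing over $k\geq0$ with \eqref{eq:sum} proves (c).\qed

\end{document}
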